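\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\dl}{\underline d}
\newcommand{\du}{\overline d}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\vref}{v^{\mathrm{ref}}}
\newcommand{\pre}[2]{#1[1\dots #2]}

\title{\textbf{Flood and Uptake}\\[0.4em]
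\Large The Exact Price of Finitely Many Trivia\\ When the Literature Reads the Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To reach valuable statements that the literature has missed, a generator of formal
mathematics may have to emit infinitely many valid but worthless ones. \citet{flood} prove
this against a literature that is free to ignore the generator's discoveries. We ask what
remains of their flood of trivia under \emph{uptake}: every valuable output is eventually
recorded, after an arbitrary delay, and nothing is ever said about a worthless one. On the
family behind their lower bound, one trivium then does the work of the infinite flood.
We prove four general results. First, finitely many trivia suffice to bring the entire
valuable language onto the record exactly for the countable collections that satisfy a
two-sided dual of Angluin's condition. Second, for every countable collection, the optimal
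coverage with finitely many trivia is half the value of an explicit game. Third, if
rejections are also announced, the optimum has a closed formula, but without them no Borel
condition distinguishes its lowest possible value from nearly its highest. Fourth, where a
flood is still needed, it can be confined to an arbitrarily sparse set of statements. If the
$t$-th output is read only with a decaying probability $p_t$, a schedule $R$ of speculative
rounds suffices for this on all countable collections if and only if
$\sum_{t\in R}p_t=\infty$.

\begin{quote}
\itshape ``Cast thy bread upon the waters: for thou shalt find it after many days.''

\hfill\upshape Ecclesiastes 11:1
\end{quote}
\end{abstract}

\tableofcontents

\section{Introduction}

A proof assistant lets a machine produce correct mathematics without limit, but does not
tell it which statements matter. \citet{flood} formalize this gap within language generation
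in the limit \citep{km}. A formal language $F$ contains an unknown valuable language $H$,
and the literature lists part of $H$. Their central result concerns two candidates
$K\subset K'$, where $K$ has density $\alpha$ in $K'$ and the literature lists $K$.
A generator restricted to finitely many \emph{trivia}, that is, outputs in $F\setminus H$,
can guarantee only an $\alpha/2$ fraction of $K'$. An infinite \emph{flood} of trivia raises
this to $1-\alpha/2$.

In that lower bound the literature behaves in a particular way. When the truth is $K'$, each
output in $K'\setminus K$ is a valuable theorem of a kind that nobody has seen before, and
none of them is ever written down. This is why the generator cannot tell the two truths
apart. Yet the purpose of the flood is that people will select from it, and what they select
becomes literature.

This paper asks whether the flood is still necessary once that selection takes place. We
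assume little about the readers. They answer no questions, meet no deadlines and reject
nothing. They only record, sooner or later, the outputs that are valuable. We call this
\emph{uptake}, and determine exactly what finitely many trivia can achieve under it.

\subsection{New model: generation with uptake}

In each round the adversary lists a new element of $H$ and the generator outputs a new
element of $F$. The \emph{record} $C$ is the set of all statements ever listed, and $O$ is
the set of all outputs. \emph{Coverage} is the lower density of $O\cap H$ in $H$. We compare
three kinds of reader.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{reader} & \textbf{a valuable output is} & \textbf{a trivium is}\\
\midrule
indifferent \citep{flood} & possibly never recorded & never mentioned\\
uptake & eventually recorded & never mentioned\\
referee & eventually recorded & eventually rejected\\
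\bottomrule
\end{tabular}
\end{center}

Uptake gives the generator no new input channel. It only imposes $O\cap H\subseteq C$ on
the adversary. An unrecorded output may be worthless or may be waiting its turn, and no
finite wait settles which. Under all three readers the adversary may race the generator
through $H$, so $1/2$ is the ceiling for coverage guaranteed on all runs.

\subsection{Contributions}

On the family $\{K,K'\}$, uptake reduces the cost of coverage $1-\alpha/2$ from infinitely
many trivia to exactly one (Proposition~\ref{prop:one}). For general collections we prove
four results, of which the second is the main one.

\begin{enumerate}
\item \textbf{When reading replaces flooding} (Theorem~\ref{thm:fence}). Under uptake,
finitely many trivia can force $C=H$ if and only if the collection is countable and every
member has a \emph{fence}. This is a finite set that separates it from all overlapping
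candidates not contained in it. Under a referee, the second requirement becomes Angluin's
condition for the complements.

\item \textbf{The exact price of finitely many trivia} (Theorem~\ref{thm:game},
Corollary~\ref{cor:price}). For every countable collection and every desired relation
between $C$ and $H$, we characterize when finitely many trivia can enforce that relation.
On records of density at least $\alpha$, the optimal coverage is $v_\alpha/2$, where
$v_\alpha\in[\alpha,1]$ is the value of a game that involves no enumeration, outputs or
delays. Under a referee we obtain a closed formula.

\item \textbf{Silence is not rejection} (Theorem~\ref{thm:borel}). There are collections
whose optimum is $1/2$ under a referee and $\alpha/2$ under uptake. Moreover, under uptake
no Borel condition on the collection separates optimum $\alpha/2$ from optimum at least
$(1-\varepsilon)/2$. So the game cannot be replaced, even approximately, by a condition of
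Angluin's type.

\item \textbf{The attention threshold} (Theorem~\ref{thm:thin}). For every countable
collection, uptake permits coverage $1/2$, with all but finitely many valuable statements
found and with an arbitrarily sparse \emph{set} of trivia. If round $t$ is read only with
probability $t^{-\beta}$, then $O(N^\gamma)$ trivia in $N$ rounds, for $0<\gamma<1$,
suffice for this on all countable collections exactly when $\gamma\ge\beta$. The trivia
rate, which is immaterial for indifferent readers, thus has a sharp threshold.
\end{enumerate}

\subsection{Technical overview}

\emph{Waiting lists} give the generators. Each candidate has a list of its own statements,
and may output an entry only after all earlier entries are on record. A fixed list costs at
most one trivium, since it stalls there forever. The difficulty is that there are
infinitely many lists. We use a strategy in the game to build them so that, whatever the
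truth is, the lists that stall at a trivium eventually all do so inside one finite set.

\emph{Nested locking} gives the matching impossibility results. A generator with finitely
many trivia can be locked inside one candidate. The adversary then switches to a second
candidate that agrees with everything seen so far, and locks the generator inside the
intersection. These losses accumulate over successive switches. To show that the
accumulation can encode well-foundedness of a tree, we use Pt\'ak's lemma on convex means.

\emph{Sparse probes} give the attention theorem. One recorded statement refutes a candidate
that omits it. So it is enough to probe each infinite difference of two candidates along a
thin subset. Everything else can be swept at the cost of finitely many trivia.

\subsection{Related work}

\paragraph{Breadth and density.}
Identification in the limit is due to \citet{gold}, and its tell-tale characterization to
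\citet{angluin}. \citet{kmv} show that tell-tales also govern breadth in generation. Our
coverage measure is that of \citet{kw25}. The tight bound $\alpha/2$ under partial
enumeration is due to \citet{kwpartial}, and \citet{cai} give simpler algorithms and
randomized ones. That bound is a worst case over collections, for a record that the
generator need not be able to influence. We find the optimum for each collection when the
generator can enlarge the record. Lemma~\ref{lem:default} is a form of their bound that
tolerates interruptions. We use it as a tool and claim no novelty for the bound.

\paragraph{Infinitely many errors.}
The closest work is \citet{flood}, from which we take the nested model, the tight family,
the race and the sweep. \citet{strauss} also improve recall by allowing errors at a
vanishing rate, and \citet{ganju} use rare errors to meet deadlines. \citet{rates} obtain a
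hierarchy of uncountable collections by error rate. In these results errors are rare in
time, but their set can be large: at truth $K$, the optimal generator of \citet{flood}
outputs all of $K'\setminus K$. Theorem~\ref{thm:thin} makes the set sparse as well.

\paragraph{Feedback and replay.}
Membership queries in generation are studied by \citet{cp}, \citet{bai} and \citet{butoi}.
\citet{hanneke} characterize generation when each output is immediately marked right or
wrong, which is our referee without delay. \citet{mansouri} use finite positive and
negative witnesses to characterize certifiable generation with queries. These
characterizations concern the correctness of outputs, and their feedback includes negative
answers. Uptake supplies no negative answers, and we ask how much of the target can be
reached. In the replay model of \citet{racca}, the adversary \emph{may} list earlier
outputs, including wrong ones. Here it \emph{must} list the right ones. Active covering
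\citep{covering} seeks all positives in a random pool with few label queries.

\paragraph{Tools.}
Locking sequences go back to \citet{blum}. Fences resemble the teaching sets of
\citet{gk}, but need not exclude sublanguages. Applying the lemma of \citet{ptak} to
hereditary families of finite sets is standard in Banach space theory.

\section{The Model}\label{sec:model}

\subsection{Runs, trivia and coverage}

Fix a countably infinite formal language $F$, ordered by $\prec$ like $\N=\{1,2,\dots\}$.
As in the dichotomy of \citet{flood}, $F$ is known and all outputs lie in it. A
\emph{collection} $\cH$ is a nonempty family of infinite subsets of $F$. A countable
collection is indexed as $H_1,H_2,\dots$, with repetitions allowed. For infinite $L$, let
$\pre LN$ be its first $N$ elements. Let $\dl(A,L)$ and $\du(A,L)$ be the lower and upper
limits of $|A\cap\pre LN|/N$. Two sets \emph{agree on} $Q$ if their intersections with $Q$
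are equal.

A \emph{run} with truth $H\in\cH$ proceeds in rounds $t=1,2,\dots$. The adversary lists
$w_t\in H\setminus S_{t-1}$, where $S_t=\{w_1,\dots,w_t\}$. The generator then outputs a
\emph{fresh} statement $a_t\in F\setminus(S_t\cup O_{t-1})$, where
$O_t=\{a_1,\dots,a_t\}$. Generators are deterministic functions of the history and need not
be computable. Put
\[
C=\bigcup_tS_t,\qquad O=\bigcup_tO_t,\qquad W=C\setminus O,\qquad \cov=\dl(O\cap H,H).
\]
The trivia are the elements of $O\setminus H$. The set $W$ is the adversary's own
contribution to the record. An \emph{enumeration} of a set lists each of its elements
exactly once.

\subsection{Readers}

\begin{definition}[Uptake and referees]
An \emph{uptake run} is a run with $O\cap H\subseteq C$. A \emph{refereed run} is an uptake
run in which the adversary also announces \emph{rejections}: each trivium is rejected at
some time after it is output, and nothing else is rejected. For either kind of run, a
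generator is \emph{finite-trivia} if $O\setminus H$ is finite on every run of that kind.
It \emph{completes the record} if $C=H$ on every run of that kind.
\end{definition}

If $C=H$, then $\cov=1-\du(W,H)$. The generator misses only what the adversary found first.

\begin{definition}[Partial attention]
Let $1\ge p_1\ge p_2\ge\cdots\ge0$. Each round $t$ is \emph{read} independently with
probability $p_t$. The adversary knows which rounds are read, and the generator does not.
A run is \emph{attentive} if every valuable output of a read round belongs to $C$.
\end{definition}

Uptake is the case $p_t\equiv1$. A \emph{schedule} is a set of rounds
$R=\{r_1<r_2<\cdots\}$ with $r_{k+1}-r_k\to\infty$, such as the squares.

\subsection{Two test families}

For $0<\alpha<1$, the \emph{tight family} of \citet{flood} is $\{K,K'\}$. Here $F=\N$, $K'$
is the set of even numbers, and $K\subset K'$ has natural density $\alpha$ in $K'$. With
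$D=K'\setminus K$, we define the \emph{receding family}
\[
\cK_\alpha=\{K\}\cup\{K_n:n\ge1\},\qquad K_n=K\cup\{x\in D:x\ge n\}.
\]

\section{Main Results}

We begin with completing the record, then treat arbitrary goals, and finally allow
infinitely many trivia again. Full proofs are in Appendix~\ref{app:proofs}.

\subsection{When reading replaces flooding}

An Angluin tell-tale protects a learner from guessing too much. A generator that completes
the record must instead avoid trying too little.

\begin{definition}[Fences and co-tell-tales]
A \emph{fence} for $H\in\cH$ is a finite $Q\subseteq F$ such that $H'\subseteq H$ whenever
$H'\in\cH$ agrees with $H$ on $Q$ and $H'\cap H$ is infinite. A \emph{co-tell-tale} for $H$
is a finite $Z\subseteq F\setminus H$ that meets every $H'\in\cH$ with $H'\supsetneq H$.
\end{definition}

If $Q$ is a fence for $H$, then $Q\setminus H$ is a co-tell-tale.

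\begin{theorem}[Completing the record]\label{thm:fence}
Let $\cH$ be any collection, countable or not.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under uptake, some finite-trivia generator completes the record if and only if $\cH$
is countable and every member has a fence.
\item Under a referee, some finite-trivia generator completes the record if and only if
$\cH$ is countable and every member has a co-tell-tale.
\end{enumerate}
In both cases the generator can also guarantee $\cov\ge1/2$.
\end{theorem}

\begin{proof}[Proof sketch]
Once the generator is locked inside $H$, the adversary can simply repeat its outputs back
to it. The run, and hence $H$, is then determined by a finite history, so $\cH$ is
countable. The rest is the case $C=H$ of Theorem~\ref{thm:game}. See
Appendix~\ref{app:fence}.
\end{proof}

\subsection{The exact price of finitely many trivia}

When fences are missing, the generator can still force part of $H$ onto the record. The
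following game determines which part.

\begin{definition}[The probing game]
Set $I_0=F$. At move $k=1,2,\dots$:
\begin{enumerate}[label=(\roman*)]
\item Adversary names $L_k\in\cH$ that agrees with $L_j$ on $Q_j$ for every $j<k$, and for
which $I_k=I_{k-1}\cap L_k$ is infinite;
\item Prober names a finite set $Q_k\subseteq I_{k-1}$.
\end{enumerate}
A pair $(I,L)$ is \emph{reachable} under a Prober strategy $\pi$ if it equals $(I_k,L_k)$ at
some move of some play following $\pi$.
\end{definition}

Adversary can always move, by repeating its last language. The restriction
$Q_k\subseteq I_{k-1}$ reflects the absence of rejections. Earlier candidates may still be
true, so tests of the infinitely many later ones must stay inside them.

\begin{theorem}[What finitely many trivia can enforce]\label{thm:game}
Let $\cH$ be countable and let $\cG$ be any set of pairs of languages.
\begin{enumerate}[label=\textup{(\alph*)}]
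\item Some finite-trivia generator ensures $(C,H)\in\cG$ on every uptake run if and only if
Prober has a strategy under which every reachable pair is in $\cG$.
\item Some finite-trivia generator ensures $(C,H)\in\cG$ on every refereed run if and only
if each $L\in\cH$ has a finite $Z_L\subseteq F\setminus L$ such that $(L,H)\in\cG$ for all
$H\in\cH$ with $L\subseteq H\subseteq F\setminus Z_L$.
\end{enumerate}
In both cases the generator can also guarantee $\cov\ge\frac12\dl(C,H)$.
\end{theorem}

\begin{proof}[Proof sketch]
In (a), a generator yields a Prober strategy by repeated locking, with $Q_k$ the statements
that appear during the $k$-th locking phase. Conversely, each candidate simulates a play
along the earlier unrefuted candidates, and puts its own elements of the sets $Q_k$ at the
head of its waiting list. A later candidate that differs from the truth on the sets in the
truth's simulation is refuted or stalls inside them. Every other later candidate has its
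whole list inside the truth. In (b), the generator follows the first unrefuted candidate.
See Appendix~\ref{app:game}.
\end{proof}

For $\alpha\in[0,1]$ define
\begin{align}
v_\alpha(\cH)&=\sup_\pi\ \inf\{\dl(I,L):(I,L)\text{ is reachable under }\pi,\
\dl(I,L)\ge\alpha\},\label{eq:v}\\
\vref_\alpha(\cH)&=\inf_{L\in\cH}\ \sup_{\substack{Z\subseteq F\setminus L\\ Z\text{ finite}}}\
\inf\{\dl(L,H):H\in\cH,\ L\subseteq H\subseteq F\setminus Z,\ \dl(L,H)\ge\alpha\}.\label{eq:vref}
\end{align}
The inner sets contain $1$, so both values lie in $[\alpha,1]$.

\begin{corollary}[Optimal coverage]\label{cor:price}
Let $\cH$ be countable. The supremum, over finite-trivia generators, of the coverage
guaranteed on runs with $\dl(C,H)\ge\alpha$ is
\[
\tfrac12\,v_\alpha(\cH)\ \text{ under uptake},\qquad
\tfrac12\,\vref_\alpha(\cH)\ \text{ under a referee}.
\]
\end{corollary}

For example, let $n\ge3$, and let $\cH$ consist of all finite modifications of the
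complements of the residue classes modulo $n$. Any two candidates share a fraction at least
$(n-2)/(n-1)$ of each, and $\vref_0=1$. But Adversary can delete $n-1$ classes one after
another, whatever Prober does, so $v_0=1/(n-1)$.

\subsection{Silence is not rejection}

Regard indexed collections over $F=\N$ as points of $2^{\N\times\N}$. Angluin's condition,
the fence condition and formula \eqref{eq:vref} quantify only over integers and finite
sets, so they are Borel. One would like a similar description of $v_\alpha$. None exists.
Below, a \emph{tree} is a nonempty set of finite sequences over $\N$ that is closed under
initial segments.

\begin{theorem}[The optimum has no Borel approximation]\label{thm:borel}
Let $0\le\alpha<1$ and $0<\varepsilon<1-\alpha$. There is a continuous map $T\mapsto\cH_T$
from trees to indexed collections such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item every member of $\cH_T$ has a co-tell-tale, so $\vref_\alpha(\cH_T)=1$;
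\item if $T$ has no infinite branch, then $v_\alpha(\cH_T)=\alpha$;
\item if $T$ has an infinite branch, then $v_\alpha(\cH_T)\ge1-\varepsilon$.
\end{enumerate}
Consequently, no Borel set contains all collections with $v_\alpha\ge1-\varepsilon$ and
none with $v_\alpha=\alpha$.
\end{theorem}

\begin{proof}[Proof sketch]
Candidates are indexed by finite increasing sequences. Naming one deletes a block of
statements, but lets Prober force the next entry of the sequence to be large. A terminal
candidate spreads its mass over these blocks, so that any set of entries dominating a node
of $T$ carries little of it. If $T$ has no infinite branch, Pt\'ak's lemma shows that
Adversary reaches a terminal candidate with all these blocks deleted. Otherwise Prober
makes the entries that it controls dominate a branch, and only their blocks are deleted.
See Appendix~\ref{app:borel}.
\end{proof}

\subsection{The attention threshold}

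On the receding family, any finite $Z\subseteq F\setminus K$ misses $K_n$ for large $n$.
Thus $\vref_\alpha(\cK_\alpha)=\alpha$, and coverage above $\alpha/2$ requires infinitely
many trivia even under a referee. Reading nevertheless lets the generator confine them to a
very small set.

\begin{theorem}[Sparse floods]\label{thm:thin}
Let $R$ be a schedule and let $g(N)=|R\cap[1,N]|$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\cH$ be countable and let $f\ge0$ be nondecreasing and unbounded. There are a
generator and a set $B$ with $|B\cap\pre FN|\le f(N)$ for all $N$, both independent of
$(p_t)$, with the following properties. On every run, all but finitely many trivia lie in
$B$ and are output in rounds of $R$. If $\sum_{t\in R}p_t=\infty$, then almost surely every
attentive run has $H\setminus(C\cup O)$ finite and $\cov=1-\du(W,H)\ge1/2$.
\item Suppose $\sum_{t\in R}p_t<\infty$. Consider any generator for $\cK_\alpha$ whose
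trivia, on each enumeration of the truth $K$, form a set of density zero and number
$O(g(N))$ in the first $N$ rounds. For every $\delta>0$ there are a truth in $\cK_\alpha$
and an attentive adversary such that, with probability at least $1-\delta$, we have
$\dl(C,H)=\alpha$ and $\cov\le\alpha/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), split $R$ among the infinite differences $H_j\setminus H_i$ and probe each inside
$B$. Almost surely each difference has a probe that is read. Every candidate missing
infinitely much of the truth is therefore refuted. For (b), the expected number of trivia
that are read at truth $K$ is finite. So for large $n$ the same run is, with high
probability, attentive for $K_n$. See Appendix~\ref{app:thin}.
\end{proof}

For $p_t=t^{-\beta}$ and $r_k=\lceil k^{1/\gamma}\rceil$ with $0<\gamma<1$, the series
diverges exactly when $\gamma\ge\beta$. For the square schedule of \citet{flood}, the
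critical level of attention is $p_t=t^{-1/2}$.

\section{Case Study: The Families Behind the Flood}

In the tight instance of \citet{flood}, the adversary contributes only elements of $K$.
Under uptake this condition reads $W\subseteq K$.

\begin{proposition}[One trivium suffices]\label{prop:one}
On the tight family under uptake, one generator emits at most one trivium, completes the
record, and has $\cov\ge1/2$. On runs with truth $K'$ and $W\subseteq K$ it has
$\cov\ge1-\alpha/2$. No generator guarantees more on those runs, and a generator that never
emits a trivium guarantees at most $\alpha/2$ on them.
\end{proposition}

\begin{proof}[Proof sketch]
Output one element of $D$, race inside $K$, and begin sweeping $K'$ only when the record
leaves $K$. See Appendix~\ref{app:one}.
\end{proof}

The other families in that paper also have fences. In a finite collection, such as its
free-monoid pairs, take one point from each symmetric difference. In its descending chain
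of abelian compressible languages, and in its ascending Gold chain with the union adjoined,
take one point of the next larger language outside the given one. The largest member has
the empty fence. So on all of these families finitely many trivia complete the record.

For a simple separation of the two conditions in Theorem~\ref{thm:fence}, take distinct
statements $h_1,z_1,h_2,z_2,\dots$ outside $K$. The \emph{ladder} consists of
$K\cup\{h_1,h_2,\dots\}$ and the sets $K\cup\{h_1,\dots,h_m,z_m\}$ for $m\ge1$. No member
contains another, so empty sets serve as tell-tales and co-tell-tales. The other members
converge pointwise to the first, which therefore has no fence.

\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{family} & \textbf{Angluin tell-tales} & \textbf{fences} & \textbf{co-tell-tales}\\
\midrule
finite collections, abelian chain & yes & yes & yes\\
Gold chain with its union & no & yes & yes\\
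ladder & yes & no & yes\\
receding family & yes & no & no\\
\bottomrule
\end{tabular}
\end{center}

In the last row, the least element of $K_n\setminus K$ is a tell-tale for $K_n$. Thus
completing the record and identifying the language from a complete record are incomparable
tasks.

\section{Discussion}

\paragraph{Consequences for practice.}
How many worthless statements a broad generator needs depends on what happens to its
output. Recording its successes can replace a full sweep of a doubtful region by a few
probes. Reporting its failures is a further resource, and can move the optimum across the
whole range from $\alpha/2$ to $1/2$. When attention decays, probing too rarely is harmful,
because the probes may never be read.

\paragraph{Open problems.}
\begin{enumerate}
\item \emph{The number of trivia.} When fences exist, which parameter gives the least
worst-case number of trivia needed to complete the record?
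\item \emph{Fallible readers.} What replaces the probing game when some trivia are also
recorded, as in replay?
\item \emph{Randomization.} What is the optimum for a randomized generator when the
adversary's own contributions cannot depend on its coins?
\end{enumerate}

\paragraph{Limitation.}
The results are asymptotic and concern deterministic generators with no computational
restrictions. The finite-trivia theorems use that \emph{every} valuable output is recorded.
Only Theorem~\ref{thm:thin} treats readers who overlook some. The lower bound of
\citet{flood} remains valid for the indifferent readers for whom it was stated.

\section{Outlook: Selection Feeds Generation}

Selection is often pictured as a filter placed after a generator. Once the selected
statements join the literature, it also supplies the generator with examples that the
generator itself chose to test. For collections with fences this makes the flood finite,
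and for every countable collection it makes the flood as sparse as one wishes.

\appendix

\section{Mathematical Background}

Besides K\"onig's lemma and elementary probability, we use two external results. Both are
needed only for Theorem~\ref{thm:borel}.

\begin{fact}[\citealp{ptak}]\label{fact:ptak}
Let $M$ be a countably infinite set, let $\varepsilon>0$, and let $\cE$ be a family of
finite subsets of $M$ that is closed under taking subsets. Suppose that every finitely
supported probability measure on $M$ gives mass at least $\varepsilon$ to some member of
$\cE$. Then $M$ has an infinite subset all of whose finite subsets belong to $\cE$.
\end{fact}

\begin{fact}[{\citealp[Section 27.A]{kechris}}]\label{fact:trees}
In the space of trees on $\N$ with the product topology, the set of trees having an
infinite branch is complete analytic. In particular, it is not Borel.
\end{fact}

\section{Deferred Proofs}\label{app:proofs}

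\subsection{Racing, locking and a default rule}

The first lemma is a symmetric version of the race lemma of \citet{flood}. A player
\emph{names} a statement by listing or outputting it.

\begin{lemma}[Race]\label{lem:race}
Let $I$ be infinite. Suppose that in every non-square round after $t_0$, one fixed player
names the least element of $I$ that neither player has yet named. Then the other player is
the first to name at most $M/2+O(\sqrt M)$ elements of $\pre IM$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first round by whose end all of $\pre IM$ has been named. The racing
player takes a new element of $\pre IM$ in each non-square round strictly between $t_0$ and
$\tau$. So $\tau=O(M)$, and that player is first on $a\ge\tau-\sqrt\tau-t_0-1$ elements.
The other player is first on $M-a\le\tau\le a+O(\sqrt M)$ elements.
\end{proof}

Given a finite repetition-free sequence in $I$, the \emph{racing enumeration} of $I$
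continues it by racing in non-square rounds and listing the least unlisted element of $I$
in square rounds. Its record is $I$. If $I\subseteq L$, then $I\cap\pre LN$ is an initial
segment of $I$. Hence on the racing enumeration,
\begin{equation}\label{eq:cap}
\du\bigl((O\cap L)\setminus I,\,L\bigr)=0
\quad\Longrightarrow\quad \dl(O\cap L,L)\le\tfrac12\dl(I,L).
\end{equation}

\begin{lemma}[Locking]\label{lem:lock}
Let $I$ be infinite, and suppose that a generator's outputs are determined by the sequence
listed so far. Let $\sigma$ be a finite repetition-free sequence in $I$. If $O\setminus I$
is finite on every enumeration of $I$ extending $\sigma$, then $\sigma$ has a finite
extension in $I$ after which every continuation in $I$ produces only outputs in $I$.
\end{lemma}

\begin{proof}
Otherwise, alternately extend the sequence so as to produce another output outside $I$, and
append the least unlisted element of $I$. This gives an enumeration of $I$ on which
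$O\setminus I$ is infinite, since outputs are never repeated.
\end{proof}

Now let $\cH=\{H_1,H_2,\dots\}$ and put $V_t=\{i:S_t\subseteq H_i\}$. Call $j$
\emph{active} at time $t$ if $j\in V_t$ and $\bigcap\{H_i:i\in V_t,\ i\le j\}$ is infinite.
Throughout, $z$ is an index of the truth $H$. For all large $t$,
\begin{equation}\label{eq:stable}
V_t\cap[1,z]=\{i\le z:C\subseteq H_i\},
\end{equation}
and then $z$ is active because $C$ is infinite.

For $x\in F$, let $\rho(x)$ be the largest $m\ge0$ such that, for all $i,j\le m$:
\begin{enumerate}[label=($\rho$\arabic*)]
\item at least $m^2$ elements of $H_i$ are $\preceq x$;
\item if $H_j\setminus H_i$ is finite, then all its elements are $\prec x$.
\end{enumerate}
The function $\rho$ is finite, nondecreasing and unbounded. Define
\[
P_t=\{x\in F:\ x\in H_i\text{ for every }i\in V_t\text{ with }i\le\rho(x)\}.
\]
The sets $V_t$ decrease with $t$, so the sets $P_t$ increase.

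The \emph{default rule} outputs the least fresh element of $P_t$ if there is one. Otherwise
it takes the largest active $j\le t$ and outputs a fresh element of
$\bigcap\{H_i:i\in V_t,\ i\le j\}$, as in \citet[Theorem~2.1]{kwpartial}. If there is no
such $j$, it outputs any fresh statement.

\begin{lemma}[Default rule]\label{lem:default}
Let $R$ be a schedule. Suppose a generator uses the default rule in all rounds outside $R$,
and outputs arbitrary fresh statements in rounds of $R$. On every run:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the rounds in which the default rule is used produce finitely many trivia;
\item $\bigcup_tP_t\subseteq C\cup O$;
\item $\cov\ge\frac12\dl\bigl((C\cup O)\cap H,\,H\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $z\in V_t$, each $P_t\setminus H$ lies in the finite set $\{x:\rho(x)<z\}$. Call
the size of that set $e$. The fallback outputs lie in $H$ once $t\ge z$ and $z$ is active.

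(ii) If some $x\in P_t$ stayed fresh forever, then infinitely many rounds would output
distinct statements below $x$, which is impossible.

(iii) Fix $N$, let $y$ be the $N$-th element of $H$, and let $m=\rho(y)$. By ($\rho$1),
$m\le z+\sqrt N$. Put $n_O=|O\cap\pre HN|$ and $n_W=|W\cap\pre HN|$. Call round $t$
\emph{open} if $P_t\cap\pre HN$ contains a fresh statement when the generator moves. Let $u$
be the number of open rounds.

An open round outside $R$ outputs an element of $P_t$ that is $\preceq y$. So there are at
most $n_O+e$ such rounds. A round that is not open can be followed by an open one only if
$P_t\cap\pre HN$ changes. That set depends only on $V_t\cap[1,m]$, which changes at most $m$
times. Hence the open rounds form at most $m+1$ intervals. Fix $0<\eta<1$. Since the gaps
of $R$ tend to infinity, there is $b$ such that any $\ell$ consecutive rounds include at
most $\eta\ell+b$ rounds of $R$. Thus $u$ is finite and
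\[
(1-\eta)u\le n_O+e+b(m+1).
\]
Suppose $w_{t+1}\in W\cap\pre HN$. If $w_{t+1}\in P_t$, then round $t$ is open. If not,
listing $w_{t+1}$ removes an index at most $m$ from $V_t$. Therefore $n_W\le1+u+m$, and
\[
|(C\cup O)\cap\pre HN|=n_O+n_W\le\Bigl(1+\frac1{1-\eta}\Bigr)n_O+O(\sqrt N).
\]
Divide by $N$, take lower limits, and let $\eta\to0$.
\end{proof}

\subsection{The probing game (Theorem~\ref{thm:game} and Corollary~\ref{cor:price})}
\label{app:game}

\begin{lemma}[From a generator to a strategy]\label{lem:extract}
For every generator that is finite-trivia under uptake, there is a Prober strategy with the
following property. Each reachable pair $(I,L)$ has a finite repetition-free sequence
$\sigma$ in $I$ such that every enumeration of $I$ extending $\sigma$ is an uptake run with
truth $L$ on which $O\setminus I$ is finite.
\end{lemma}

\begin{proof}
Put $L_0=F$ and let $\sigma_0$ be empty. Prober maintains a repetition-free sequence
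$\sigma_k$ in $I_k$ such that:
\begin{enumerate}[label=(\arabic*)]
\item after $\sigma_k$, every continuation in $I_k$ produces only outputs in $I_k$;
\item every output made during $\sigma_k$ that lies in $L_k$ lies in $I_k$;
\item every statement named during $\sigma_k$ lies in $Q_1\cup\dots\cup Q_k$.
\end{enumerate}
These hold for $k=0$. Suppose they hold for $k-1$, and Adversary names $L_k$. By the rules,
$L_k$ agrees with $L_{k-1}$ on $Q_1\cup\dots\cup Q_{k-1}$. By (3), $\sigma_{k-1}$ therefore
lies in $L_k$, and so in $I_k$.

Consider any enumeration of $I_k$ extending $\sigma_{k-1}$, and any output $a\in L_k$ on
it. If $a$ was output during $\sigma_{k-1}$, then $a\in L_{k-1}$ by (3), and so
$a\in I_{k-1}$ by (2). If it was output later, then $a\in I_{k-1}$ by (1). In both cases
$a\in I_k$. Thus the enumeration is an uptake run with truth $L_k$, and
$O\setminus I_k=O\setminus L_k$ is finite.

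Lemma~\ref{lem:lock} gives an extension $\sigma_k$ of $\sigma_{k-1}$ satisfying (1), and
the preceding paragraph gives (2). Let $Q_k$ consist of the statements named during the
added rounds. Those listed lie in $I_k$, and those output lie in $I_{k-1}$ by (1) for
$k-1$. So $Q_k\subseteq I_{k-1}$ is a legal move, and (3) holds. The sequence $\sigma_k$
has the required property for $(I_k,L_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}(a)]
\textbf{Necessity.} Under the strategy of Lemma~\ref{lem:extract}, each reachable pair is
the pair $(C,H)$ of some uptake run. It therefore lies in $\cG$.

\medskip\noindent\textbf{Sufficiency: the waiting lists.}
Fix a strategy $\pi$ whose reachable pairs lie in $\cG$. A \emph{position} is a finite play
$\nu=(L_1,Q_1,\dots,L_k,Q_k)$ following $\pi$, and we write $I(\nu)=I_k$. For each $j$
active at time $t$, build a list $\Lambda(t,j)$ by the following \emph{scan}. Start with the
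empty position $\nu$ and the empty list. For each $i\in V_t\cap[1,j]$ in increasing order:
\begin{enumerate}[label=(S\arabic*)]
\item If $H_i$ is not a legal Adversary move at $\nu$, go to the next $i$.
\item Otherwise let $Q$ be the reply of $\pi$ to that move. We say that the scan
\emph{meets} $Q$. Append the elements of $H_j\cap Q$ to the list, in $\prec$-order.
\item If $H_j$ agrees with $H_i$ on $Q$, replace $\nu$ by $(\nu,H_i,Q)$.
\end{enumerate}
After the last index, append all of $I(\nu)$ in $\prec$-order.

Throughout the scan, $H_j$ agrees with each language of $\nu$ on the corresponding Prober
set. Also $I(\nu)\cap H_j$ is infinite, because $j$ is active. So at $i=j$ the move $H_j$
is legal and is added to $\nu$. It follows that $\Lambda(t,j)$ lies in $H_j$ and has
infinitely many distinct entries. The list depends only on $j$ and $V_t\cap[1,j]$. The
\emph{request} of $j$ at time $t$ is its first entry outside $S_t$.

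Assign the square rounds to indices so that each index receives infinitely many. In a round
assigned to $j$, output the request of $j$ if $j$ is active and the request is fresh. In
all other cases use the default rule. Lemma~\ref{lem:default}(iii) gives
$\cov\ge\frac12\dl(C,H)$.

\medskip\noindent\textbf{The goal is met.}
Fix an uptake run with truth $H=H_z$. Once \eqref{eq:stable} holds, the scan for $z$ no
longer changes. Let $\nu^*$ be its final position and $\Lambda^*$ its list. The last
language of $\nu^*$ is $H$. By \eqref{eq:stable}, every language of $\nu^*$ contains $C$,
so $C\subseteq I(\nu^*)$.

Every entry of $\Lambda^*$ is eventually listed by the adversary. Otherwise the first entry
$x$ outside $C$ would be the request of $z$ at all large times, and so would be output in
some round. Since $x\in H$, uptake would put it in $C$. Hence $C=I(\nu^*)$. The pair
$(C,H)$ is thus reachable under $\pi$, and lies in $\cG$.

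\medskip\noindent\textbf{The trivia are finite.}
By Lemma~\ref{lem:default}(i), only requests need attention. Let $Q^*$ be the union of the
finitely many sets met by the final scan for $z$. All elements of $H\cap Q^*$ are entries
of $\Lambda^*$. So there is a time after which \eqref{eq:stable} holds and
$H\cap Q^*\subseteq S_t$. Consider only such $t$.

For $j\le z$, either $j$ stays inactive or its list stays fixed. A request outside $H$ must
be the first entry of that list outside $H$, since such an entry never enters $S_t$. So
each of these indices contributes at most one more trivium.

Now let $j>z$ be active. Then $H\cap Q^*\subseteq S_t\subseteq H_j$. The scans for $j$ and
$z$ proceed identically as long as $H_j$ and $H$ agree on the sets met. There are two cases.
\begin{itemize}
\item They agree on every set met by the scan for $z$. Then, after index $z$, the scan for
$j$ is at position $\nu^*$ and has appended only elements of $H$. By the rule
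$Q_k\subseteq I_{k-1}$, every set that it meets later lies in $I(\nu^*)\subseteq H$. So
does its final set $I(\nu)$. Hence the request of $j$ is in $H$.
\item There is a first set $Q$ in the scan for $z$ on which they disagree. The scan for $j$
also meets $Q$. Since $H\cap Q\subseteq H_j$, there is $x\in(H_j\cap Q)\setminus H$. This
$x$ is an entry of $\Lambda(t,j)$ that is not in $S_t$, and it lies in $Q^*$ together with
all earlier entries. Hence the request of $j$ is in $Q^*$.
\end{itemize}
Outputs are never repeated, so all indices $j>z$ together contribute at most $|Q^*|$ more
trivia.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}(b)]
\textbf{Necessity.} For $L\in\cH$, run the generator with truth $L$ against the racing
enumeration of $L$, rejecting each trivium at once. Let $Z_L$ be the finite set of trivia.
If $H\in\cH$ and $L\subseteq H\subseteq F\setminus Z_L$, then $O\cap H=O\cap L$. The same
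interaction is therefore a refereed run with truth $H$ and record $L$. So $(L,H)\in\cG$.

\medskip\noindent\textbf{Sufficiency.} In a square round, take the least $i\in V_t$ such
that $H_i$ contains no statement rejected so far. Output the least fresh element of
$H_i\cup Z_{H_i}$. In other rounds use the default rule.

The chosen index is nondecreasing and at most $z$, so it settles on the index of some $L$.
Then $C\subseteq L$, and no element of $L$ is ever rejected. As in
Lemma~\ref{lem:default}(ii), $L\cup Z_L\subseteq C\cup O$. An output in $L$ is never
rejected, so it is valuable and is recorded. Thus $C=L\subseteq H$. An element of
$Z_L\cap H$ would lie in $C=L$ by uptake, which is impossible. So $H$ misses $Z_L$, and
$(C,H)\in\cG$. After the index settles, trivia in square rounds lie in $Z_L$.
Lemma~\ref{lem:default} gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
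Let $c$ be less than $v_\alpha$, respectively $\vref_\alpha$, and let $\cG$ be the set of
pairs $(I,L)$ with $\dl(I,L)<\alpha$ or $\dl(I,L)\ge c$. By \eqref{eq:v}, respectively
\eqref{eq:vref}, the condition of Theorem~\ref{thm:game} holds. The resulting generator has
$\cov\ge c/2$ whenever $\dl(C,H)\ge\alpha$.

Conversely, fix a finite-trivia generator. Under uptake, take the strategy of
Lemma~\ref{lem:extract}. For each reachable $(I,L)$ with $\dl(I,L)\ge\alpha$, continue its
sequence $\sigma$ by the racing enumeration of $I$. This is an uptake run with truth $L$
and record $I$, and \eqref{eq:cap} gives $\cov\le\frac12\dl(I,L)$. The generator therefore
guarantees at most $v_\alpha/2$. Under a referee, apply \eqref{eq:cap} to the runs in the
necessity proof of Theorem~\ref{thm:game}(b). They have $\cov\le\frac12\dl(L,H)$ for every
$L$ and every $H$ with $L\subseteq H\subseteq F\setminus Z_L$. So the generator guarantees
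at most $\vref_\alpha/2$.
\end{proof}

\subsection{Completing the record (Theorem~\ref{thm:fence})}\label{app:fence}

\begin{proof}
\textbf{Countability.} A generator that succeeds under uptake also succeeds under a
referee, by ignoring rejections. So consider a finite-trivia generator that completes the
record under a referee. Fix $H\in\cH$ and reject every trivium at once. The outputs are now
determined by the listed sequence, and every enumeration of $H$ gives a refereed run.
Lemma~\ref{lem:lock} yields a sequence $\sigma$ in $H$ after which all outputs stay in $H$.
Extend it by one more element of $H$, so that the last output is valuable and unlisted.

From then on, let the adversary list the oldest valuable output that it has not yet listed.
Each round removes one statement from this queue and adds one, so the queue is never empty
and every valuable output is eventually listed. This is a refereed run, so its record is
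$H$. The run is determined by $\sigma$ and by which of the first $|\sigma|$ outputs were
rejected. There are only countably many such data, so $\cH$ is countable.

\medskip\noindent\textbf{The conditions.} Let $\cH$ be countable, and apply
Theorem~\ref{thm:game} with $\cG=\{(H,H):H\in\cH\}$. Its part (b) then says exactly that
each $Z_L$ is a co-tell-tale. For part (a), we must show that Prober can keep $I_k=L_k$ for
all $k$ if and only if fences exist.

If Prober can, let $Q$ be its reply to $L_1=H$. Any $H'$ that agrees with $H$ on $Q$ and
meets $H$ in an infinite set is a legal second move. So $H\cap H'=H'$, and $Q$ is a fence.

Conversely, let Prober answer $L_k$ with $Q'_k\cap I_{k-1}$, where $Q'_k$ is a fence for
$L_k$. We show by induction on $k$ that $L_m\subseteq L_k$ for all $m\ge k$. By the
inductive hypothesis for the smaller indices, both $L_k$ and $L_m$ lie in $I_{k-1}$. They
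agree on $Q'_k\cap I_{k-1}$ by the rules, and hence on all of $Q'_k$. Their intersection
contains the infinite set $I_m$. So $L_m\subseteq L_k$, and therefore $I_m=L_m$ for every
$m$.

The coverage bound follows from the last sentence of Theorem~\ref{thm:game}.
\end{proof}

\subsection{No Borel approximation (Theorem~\ref{thm:borel})}\label{app:borel}

\begin{proof}
Identify finite subsets of $\N$ with increasing sequences. Write $s\sqsubseteq u$ if $s$ is
an initial segment of $u$, and write $sm$ for $s$ extended by a larger entry $m$.

\medskip\noindent\textbf{Nodes.}
Let $\cE_T$ consist of the sets $\{m_1<\dots<m_k\}$, $k\ge0$, for which some
$(u_1,\dots,u_k)\in T$ has $u_i\le m_i$ for all $i$. This family is closed under subsets,
because the $i$-th element of a subset is at least $m_i$ and $T$ is closed under initial
segments.

Call a nonempty finite set $s$ \emph{light} if it carries a probability measure $\mu_s$ with
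$\mu_s(E)<\varepsilon$ for every $E\in\cE_T$ contained in $s$. Choose $\mu_s$ as a function
of $s$ and $\cE_T\cap2^s$ only. A \emph{node} is a finite set with no light proper initial
segment. It is a \emph{leaf} if it is light, and \emph{inner} otherwise. The empty set is
an inner node.

\medskip\noindent\textbf{Languages.}
Fix an integer $q\ge\max(2,1/\varepsilon)$. Split the squares into an infinite set $J$ and
a set $X$ of distinct \emph{tags} $x_s$, one for each finite set $s$. Partition the
non-squares into blocks. The block $A_0$ holds those not divisible by $q$. For $i\ge1$, the
block $A_i$ holds those that are odd multiples of $q2^{i-1}$. Their natural densities are
$1-1/q$ and $2^{-i}/q$.

For an inner node $s$, put $Y_s=\N\setminus(X\cup A_{|s|+1})$. For a leaf
$s=(m_1,\dots,m_d)$, let $\lambda=2^{-d}/q$ and put $Y_s=J\cup A'_0\cup\dots\cup A'_d$. Here
$A'_0\subseteq A_0$ has density $\alpha\lambda$, and $A'_i\subseteq A_i$ has density
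$(1-\alpha)\mu_s(m_i)\lambda$ for $1\le i\le d$. Such subsets exist because each of these
blocks has density at least $\lambda$. Choose them as functions of the block and the
required density only. Then $Y_s$ has density $\lambda$.

For nodes, define recursively
\begin{gather*}
Y'_\emptyset=Y_\emptyset,\qquad
Y'_{sm}=(Y'_s\cap[1,m])\cup(Y_{sm}\cap(m,\infty)),\\
H_s=Y'_s\cup\{x_u:u\not\sqsubseteq s\}.
\end{gather*}
If $s$ is not a node, put $H_s=H_\emptyset$. Let $\cH_T=(H_s)_s$, indexed through a fixed
enumeration of the finite sets. Each $H_s$ depends only on $\cE_T\cap2^s$, and so on
finitely many membership questions about $T$. The map $T\mapsto\cH_T$ is thus continuous.

Three properties of the languages at nodes follow from the definitions. Each $H_s$ contains
$J$. Each $H_s$ differs from $Y_s$ by a set of density zero. If $s$ is inner and $Q$ is
finite, then $H_{sm}$ agrees with $H_s$ on $Q$ for all large $m$.

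\medskip\noindent\textbf{(a).}
Let $s,u$ be nodes with $H_s\subseteq H_u$. Since $x_u\notin H_u$, we have $x_u\notin H_s$,
so $u\sqsubseteq s$. Thus distinct nodes have distinct languages, and $H_s$ has only
finitely many supersets in $\cH_T$. One point outside $H_s$ from each proper superset gives
a co-tell-tale.

\medskip\noindent\textbf{(b).}
Suppose $T$ has no infinite branch, and fix any Prober strategy. Adversary starts with
$H_\emptyset$. After naming $H_s$ for an inner node $s$, it names $H_{sm}$, with $m$ so
large that $H_{sm}$ agrees with $H_s$ on all Prober sets so far. This is legal, since all
the languages contain $J$.

Suppose no leaf is ever reached. The entries chosen then form an infinite set $M$ with no
light initial segment. Every finitely supported probability measure on $M$ is carried by an
initial segment, and so gives mass at least $\varepsilon$ to a member of $\cE_T$ contained
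in $M$. By Fact~\ref{fact:ptak}, there are $m_1<m_2<\cdots$ with
$\{m_1,\dots,m_k\}\in\cE_T$ for all $k$. The finitely branching tree
$\{u\in T:u_i\le m_i\text{ for all }i\}$ therefore contains sequences of every length. By
K\"onig's lemma it has an infinite branch, a contradiction.

So Adversary reaches a leaf $s$, of length $d$ say, after naming inner nodes of lengths
$0,\dots,d-1$. Up to a set of density zero, the current intersection $I$ equals
$Y_s\setminus(A_1\cup\dots\cup A_d)=J\cup A'_0$. Hence
$\dl(I,H_s)=\alpha\lambda/\lambda=\alpha$. The strategy was arbitrary, so $v_\alpha=\alpha$.

\medskip\noindent\textbf{(c).}
Let $(b_1,b_2,\dots)$ be an infinite branch of $T$. Let $s_1,s_2,\dots$ be the distinct
nodes whose languages Adversary names, in order. When $H_{s_r}$ is first named, Prober
replies with
\[
\{x_{s_r}\}\cup\{x_{s_rm}:\max s_r<m<b_r\},
\]
where $\max\emptyset=0$. It answers repetitions with the empty set. Any language $H_u$ named
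later must omit $x_{s_r}$ and contain the other displayed tags. So $s_r\sqsubseteq u$, and
if $u\ne s_r$, then entry number $|s_r|+1$ of $u$ is at least $b_r$. Inductively,
$s_1,\dots,s_{r-1}$ are proper initial segments of $s_r$. Their languages therefore contain
the displayed tags, so Prober's reply is legal.

Consider any move $k$, with $L_k=H_s$ and $s=s_r$. The nodes $s_1,\dots,s_{r-1}$ are inner.
So, up to a set of density zero,
\[
I_k=Y_s\setminus\bigcup_{i<r}A_{|s_i|+1}.
\]
If $s$ is inner, this set has density at least $1-1/q\ge1-\varepsilon$ in $\N$, and hence
also in $H_s$. If $s$ is a leaf, let $E$ consist of its entries in positions $|s_i|+1$ for
$i<r$. The $i$-th element of $E$ is at least $b_i$, so $E\in\cE_T$. Therefore
\[
\dl(I_k,H_s)=1-(1-\alpha)\mu_s(E)>1-\varepsilon.
\]
This proves $v_\alpha\ge1-\varepsilon$.

Finally, the preimage of a separating Borel set under $T\mapsto\cH_T$ would be exactly the
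set of trees with an infinite branch. This contradicts Fact~\ref{fact:trees}.
\end{proof}

\subsection{The attention threshold (Theorem~\ref{thm:thin})}\label{app:thin}

\begin{proof}
\textbf{(a).}
If no difference $H_j\setminus H_i$ is infinite, take $B=\emptyset$ and always use the
default rule. Otherwise list the infinite differences as $\Delta_1,\Delta_2,\dots$, each
infinitely often. Choose $y_1\prec y_2\prec\cdots$ with $y_n\in\Delta_n$, so that the
position $N_n$ of $y_n$ in $F$ satisfies $f(N_n)\ge n$. Then $B=\{y_1,y_2,\dots\}$ has
$|B\cap\pre FN|\le f(N)$ for all $N$, and meets every $\Delta_m$ in an infinite set.

Let $R_m$ be the set of rounds $r_k$ for which $k$ is an odd multiple of $2^{m-1}$. These
sets partition $R$. In a round of $R_m$, output a fresh element of $B\cap\Delta_m$. Outside
$R$, use the default rule. The claim about trivia follows from Lemma~\ref{lem:default}(i).

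Suppose $\sum_kp_{r_k}=\infty$. The terms are nonincreasing, so the sum diverges along every
arithmetic progression of indices $k$. Hence $\prod_{t\in R_m}(1-p_t)=0$ for every $m$, and
almost surely every $R_m$ contains a read round. Fix such an outcome, and any attentive run
with truth $H=H_z$.

If $H\setminus H_i$ is infinite, then it is some $\Delta_m$. The output of a read round of
$R_m$ lies in $H\setminus H_i$, so it is recorded, and $i$ eventually leaves $V_t$.

Now let $x\in H$ have $\rho(x)\ge z$. If $i\le\rho(x)$ and $x\notin H_i$, then
$H\setminus H_i$ is infinite by ($\rho$2). All these finitely many indices eventually leave
$V_t$, after which $x\in P_t$. By Lemma~\ref{lem:default}(ii), $x\in C\cup O$. Thus
$H\setminus(C\cup O)$ is finite, which gives $\cov=1-\du(W,H)$.
Lemma~\ref{lem:default}(iii) gives $\cov\ge1/2$.

\medskip\noindent\textbf{(b).}
Run the generator against the racing enumeration of $K$, and let $t_1<t_2<\cdots$ be the
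rounds with outputs outside $K$. We claim that $\sum_kp_{t_k}<\infty$. This is clear if
there are finitely many such rounds. Otherwise there is an integer $b$ with
$k\le b\,g(t_k)$ for all large $k$. Then $t_k\ge r_{\lceil k/b\rceil}$, so
$p_{t_k}\le p_{r_{\lceil k/b\rceil}}$. The latter terms sum to $b\sum_{t\in R}p_t<\infty$.

Choose $k_0$ with $\sum_{k>k_0}p_{t_k}<\delta$, and choose $n$ larger than the outputs in
the rounds $t_k$ with $k\le k_0$. Let the truth be $K_n$. The adversary follows the racing
enumeration of $K$ until some read round has its output in $K_n\setminus K$. If that
happens, it goes on to list all the rest of $K_n$. This adversary is attentive for every
outcome.

With probability at least $1-\delta$, no round $t_k$ with $k>k_0$ is read, and the
adversary never switches. Then $C=K$, which has density $\alpha$ in $K_n$. The set
$O\setminus K$ has density zero in $\N$, while $K_n$ has density $1/2$. So \eqref{eq:cap}
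applies and gives $\cov\le\alpha/2$.
\end{proof}

\subsection{One trivium (Proposition~\ref{prop:one})}\label{app:one}

\begin{proof}
In round $1$, output a fresh element of $D$. In later square rounds, output the least fresh
element of $K$ if $S_t\subseteq K$, and of $K'$ otherwise. In non-square rounds, output the
least fresh element of $K$ if $S_t\setminus O_{t-1}\subseteq K$, and of $K'$ otherwise.

At truth $K$, only the first output is a trivium. At truth $K'$ there are no trivia, and
uptake of the first output eventually makes $S_t\not\subseteq K$. In both cases the square
rounds eventually take the least fresh element of $H$. So $H\subseteq C\cup O$, and uptake
gives $C=H$.

Let $I=K$ if $W\subseteq K$, and $I=K'$ otherwise. Since $S_t\setminus O_{t-1}=S_t\cap W$,
the generator eventually races in $I$ in every non-square round. We have
$W\subseteq I\subseteq H$, so Lemma~\ref{lem:race} gives
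\[
\cov=1-\du(W,H)\ge1-\tfrac12\du(I,H).
\]
The right side is at least $1/2$, and equals $1-\alpha/2$ when $I=K$ and $H=K'$.

For optimality, let the adversary race in $K$ in non-square rounds, and list the least
unlisted element of $K\cup(O_{t-1}\cap K')$ in square rounds. Against any generator this is
an uptake run with truth $K'$ and $W\subseteq K$. By Lemma~\ref{lem:race},
$\cov\le(1-\alpha)+\alpha/2$.

Finally, a generator that never emits a trivium has $O\subseteq K$ on the racing
enumeration of $K$. That run is then also an uptake run with truth $K'$ and $W\subseteq K$,
and \eqref{eq:cap} gives $\cov\le\alpha/2$.
\end{proof}

\end{document}
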